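# Sparse Gaussian Conditional Random Fields: Degree-Free Recovery and the Limits of Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse Gaussian conditional random field with $n$ inputs, $p$ outputs and maximum degree $d$. Under mutual incoherence, Wytock and Kolter showed that order $d^4\log(pn)$ samples give an estimate with no false edges and elementwise error of order $\sqrt{\log(pn)/m}$, where $m$ is the sample size. We prove three results: 1) a new convex estimator meets both guarantees from order $\log(pn)$ samples, with no factor of $d$, and this rate is minimax optimal; 2) incoherence is needed only on some superset of the true graph, so that a condition on the inputs alone suffices; and 3) for the original penalized likelihood the sharp exponent of $d$ is two, so the degree cannot be removed by a better analysis of that estimator.

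## 1. Introduction

Penalizing the $\ell_1$ norm of an inverse covariance matrix is a standard way to learn a Gaussian Markov random field (MRF). Under an incoherence condition, order $d^2\log p$ samples rule out false edges and make every entry accurate (Ravikumar et al., 2011). The corresponding requirement for sparse linear regression is linear in $d$ (Wainwright, 2009).

The sparse Gaussian conditional random field (CRF) contains both problems (Sohn & Kim, 2012; Yuan & Zhang, 2012; Wytock & Kolter, 2013). Yuan and Zhang bound its Frobenius error in terms of the total number of edges. Wytock and Kolter obtain support containment and elementwise bounds from order $d^4\log(pn)$ samples, and suggest that the exponent can be lowered. Luo et al. (2019) extend that analysis to two penalty levels and to sign consistency, with the same convergence rate. We know of no earlier result that lowers the exponent for this model.

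When there are no inputs, the CLIME estimator of Cai et al. (2011) already has a degree-free elementwise bound, provided the columns of the inverse covariance are bounded in $\ell_1$ norm. That argument does not apply to inputs and outputs jointly, because their second moment matrix is singular for a fixed design with $n>m$. Liu and Luo (2015) estimate each column of an inverse covariance by a penalized quadratic program, assuming columnwise incoherence and $d^2\log p=o(m)$. Covariate-adjusted methods (Cai et al., 2013; Chen et al., 2013) regress out the inputs first. They place sparsity conditions on the regression matrix, which in a CRF is typically dense, and they do not address the edges between inputs and outputs.

Our contributions are as follows. First, we remove the degree from the theorem of Wytock and Kolter, using only their assumptions and the norms that enter their proof. The new ingredient is an identity which makes the edges at any one output the solution of a linear system, whose matrix is the full likelihood Hessian and whose right-hand side can be estimated. Second, we weaken the incoherence assumption. Third, we show that the penalized likelihood needs order $d^2\log(pn)$ samples in the worst case, and no more.

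## 2. The sparse Gaussian CRF model

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for elementwise norms, and $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$ for the largest absolute column sum and row sum. Column $j$ of $A$ is $A_j$, and $[U;V]$ stacks $U$ above $V$.

The inputs $X\in\mathbb R^{m\times n}$ are fixed. For true parameters $\Lambda^\star\succ0$ and $\Theta^\star\in\mathbb R^{n\times p}$, the outputs are

$$Y=XB+Z,\qquad \Sigma=(\Lambda^\star)^{-1},\qquad B=-\Theta^\star\Sigma, \tag{1}$$

where $Z$ has independent $\mathcal N(0,\Sigma)$ rows. Let $K=[\Lambda^\star;\Theta^\star]$ and let $S$ be its support. Put $Q=X^TX/m$, $S_{xy}=X^TY/m$ and $S_{yy}=Y^TY/m$. The penalized likelihood estimate $\tilde K$ minimizes

$$f(\Lambda,\Theta)+\lambda\Big(\sum_{i\ne j}|\Lambda_{ij}|+\|\Theta\|_1\Big), \tag{2}$$

where $f(\Lambda,\Theta)=-\log|\Lambda|+\operatorname{tr}(S_{yy}\Lambda+2S_{xy}^T\Theta+\Lambda^{-1}\Theta^TQ\Theta)$.

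Let $J=[I_p;0]$, and define

$$W=J\Sigma J^T+2[B\;\,I]^TQ[B\;\,I]. \tag{3}$$

Since $B\Lambda^\star+\Theta^\star=0$, we have $WK=J$.

Wytock and Kolter state incoherence for the Hessian displayed in equation (7) of their appendix, which is the map $D\mapsto WD\Sigma$. Differentiating only along symmetric $\Lambda$ gives a symmetrized version of this map. We cover both conventions with a switch $s\in\{0,1\}$. For $s=0$, the displayed convention, let $P$ be the identity on $\mathbb R^{(p+n)\times p}$. For $s=1$, let $P[U;V]=[(U+U^T)/2;V]$. In either case $\mathcal V$ is the range of $P$, and

$$HD=P(WD\Sigma),\qquad D\in\mathcal V. \tag{4}$$

## 3. Optimization

Entries of $H$ can be estimated to accuracy of order $\sqrt{\log(pn)/m}$ without any condition on the correlations among inputs. Such accuracy is enough to solve a linear system in $H$ whose solution has bounded $\ell_1$ norm. The norm of the whole parameter $K$ grows with $p$, so we split $K$ into pieces.

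Let $\Pi_j=e_je_j^T\in\mathbb R^{p\times p}$. The *star* at output $j$ is

$$D^{(j)}=K\Pi_j+sJ\Pi_j\Lambda^\star .$$

It belongs to $\mathcal V$ and is supported on $S$. Its $j$th column is $K_j$, with entry $j$ multiplied by $1+s$. From $WK=J$ and $\Lambda^\star\Sigma=I$ we obtain

$$HD^{(j)}=P(J\Pi_j\Sigma+sWJ\Pi_j). \tag{5}$$

The right-hand side consists of entries of $\Sigma$ and $W$. Algorithm 1 estimates these matrices and solves a penalized version of (5) for each $j$.

> **Algorithm 1. Starwise estimation**
>
> **Input:** $X$, $Y$, parameters $\mu,\lambda>0$, convention $s$.
>
> 1. For each $j$, let $\hat B_j$ minimize $\frac1{2m}\|Y_j-Xb\|_2^2+\mu\|b\|_1$.
> 2. Set $\hat\Sigma=(Y-X\hat B)^T(Y-X\hat B)/m$. Form $\hat W$ and $\hat H$ from (3) and (4), using $\hat B,\hat\Sigma$ in place of $B,\Sigma$.
> 3. For each $j$, set $\hat G^{(j)}=P(J\Pi_j\hat\Sigma+s\hat WJ\Pi_j)$ and find
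> $$\hat D^{(j)}\in\arg\min_{D\in\mathcal V}\ \tfrac12\langle D,\hat HD\rangle-\langle\hat G^{(j)},D\rangle+\lambda\|D\|_1 .$$
> 4. Let $\hat K_j$ be column $j$ of $\hat D^{(j)}$, with entry $j$ divided by $1+s$. Average the top block of $\hat K$ with its transpose.
>
> **Output:** $\hat K=[\hat\Lambda;\hat\Theta]$.

Both $\hat W$ and $\hat\Sigma$ are positive semidefinite, so the algorithm consists of $2p$ convex quadratic programs of polynomial size. Step 3 optimizes over a full matrix although only one column is kept. This lets us use incoherence of $H$ itself, with no separate columnwise condition.

## 4. Theoretical results

Fix a set of positions $T\supseteq S$ that is symmetric in the top block. Let $\bar T$ be its complement, and let $\mathcal V_T$ be the matrices in $\mathcal V$ supported on $T$. The algorithm does not know $T$. We assume the following.

1. **Underlying model.** The data follow (1). The largest number of nonzero entries in a column of $K$ is denoted $d$.

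2. **Column normalization.** $\|X_k\|_2/\sqrt m\le c_X$ for all $k$.

3. **Restricted convexity.** For some $\kappa<\infty$ and all $D\in\mathcal V_T$,
$$\|D\|_\infty\le\kappa\|(HD)_T\|_\infty .$$

4. **Mutual incoherence.** For some $\alpha\in(0,1]$ and all $D\in\mathcal V_T$,
$$\|(HD)_{\bar T}\|_\infty\le(1-\alpha)\|(HD)_T\|_\infty .$$

In matrix form, the last two conditions read $\|H_{TT}^{-1}\|_{L_\infty}\le\kappa$ and $\|H_{\bar TT}H_{TT}^{-1}\|_{L_\infty}\le1-\alpha$. For $T=S$ and $s=0$ these are the assumptions of Wytock and Kolter (see Appendix A).

The remaining constants are

$$\sigma^2=\max_j\Sigma_{jj},\qquad \kappa_\Sigma=\|\Sigma\|_{L_1},\qquad \beta=\|B\|_{L_1},\qquad \rho=\|K\|_{L_1},$$

$$\gamma=4\sigma^2+9\sigma c_X(1+6\beta),\qquad \nu=\gamma+2c_X^2(1+\beta^2).$$

Each of the first four may be replaced by an upper bound. As in Ravikumar et al. (2011), we count powers of $d$ with the induced norms $\kappa$ and $\kappa_\Sigma$ held fixed. Wytock and Kolter introduce their constants as largest entries, but use them as induced norms in equations (56), (57) and (62)–(64) of their appendix, and we read them accordingly.

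For $\delta\in(0,1)$, put

$$\ell=\log\frac{4p(p+n)}{\delta},\qquad \varepsilon=\gamma\sqrt{\ell/m}.$$

**Theorem 1.** *Let Assumptions 1–4 hold in either convention, and take*

$$m\ge\ell,\qquad \mu=3\sigma c_X\sqrt{\ell/m},\qquad \lambda\ge 40\rho\nu\varepsilon/\alpha .$$

*With probability at least $1-\delta$, all programs in Algorithm 1 have solutions, and for any choice of solutions:*

1. *$\hat K$ vanishes outside $T$. In particular, it has no false edges when $T=S$.*
2. *$\max\{\|\hat\Lambda-\Lambda^\star\|_\infty,\|\hat\Theta-\Theta^\star\|_\infty\}\le\frac32\kappa\lambda$.*
3. *For any $T$, deleting the entries of $\hat K$ of magnitude at most $\frac32\kappa\lambda$ leaves no false edges, and the elementwise error is then at most $3\kappa\lambda$.*

*Moreover, for $s=0$ the assumptions imply*

$$\rho\le\kappa\kappa_\Sigma,\qquad \beta\le\kappa\kappa_\Sigma^2,\qquad \sigma^2\le\kappa_\Sigma. \tag{6}$$

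Under the original assumptions, the smallest allowed $\lambda$ therefore gives no false edges and

$$\|\hat K-K\|_\infty\le \frac{C(\kappa,\kappa_\Sigma,c_X)}{\alpha}\sqrt{\frac{\ell}{m}}\qquad\text{for every }m\ge\ell .$$

The degree appears in neither the sample size nor the error. For $s=1$ the same holds with $\rho$ as one further constant, since we have not proved (6) in that convention.

Restricted convexity itself requires $m$ to be at least the number of inputs adjacent to any one output. It does not limit the number of adjacent outputs, which may exceed $m$. As with the original theorem, Theorem 1 does not promise to find edges weaker than the error bound. All stronger edges appear in $\hat K$ with the correct sign.

Since the degree of $T$ does not enter the bounds, $T$ may be much larger than $S$. Incoherence on an enlarged support was used for linear regression by Javanmard and Montanari (2013). Here it reduces Assumption 4 to the usual lasso condition on the inputs.

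**Corollary 1.** *Let $A$ contain the indices of the nonzero rows of $\Theta^\star$. Suppose that $Q_{AA}$ is invertible and $\|Q_{\bar AA}Q_{AA}^{-1}\|_{L_\infty}\le1-\alpha$. Then, whatever the values of $\Lambda^\star$ and $\Theta^\star$, Assumptions 3 and 4 hold in both conventions for some $T$, with*

$$\kappa=\rho\|Q_{AA}^{-1}\|_{L_\infty}+\rho^2(1+\beta)(1+\|B\|_{L_\infty}).$$

For example, Wytock and Kolter examine a chain with $Q=I$ and find that incoherence holds on only part of its parameter range. Corollary 1 covers the whole range.

The rate in Theorem 1 is optimal, by a standard application of Fano's inequality.

**Proposition 1.** *Let $pn\ge16$ and $m\ge\log(pn)$. Suppose $Q$ has unit diagonal and all its other entries lie in $[-\frac12,\frac12]$. For every estimator there is a model satisfying Assumptions 1–4 with $T=S$, $\alpha=\frac12$, $\kappa=3$, $\kappa_\Sigma=1$ and $\rho\le2$, on which the elementwise error is at least $\sqrt{\log(pn)/(8m)}$ with probability at least $\frac12$.*

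We finally determine what the penalized likelihood can achieve. Its optimality conditions involve the symmetrized Hessian, so the upper bound uses $s=1$.

**Theorem 2.** *Let Assumptions 1–4 hold with $s=1$ and $T=S$. Suppose $m\ge\ell$ and*

$$\frac{4\varepsilon}{\alpha}\le\lambda\le\frac{\alpha}{32(2+\beta)\kappa_\Sigma\kappa d}.$$

*With probability at least $1-\delta$, problem (2) has a unique solution. It is supported on $S$ and satisfies $\|\tilde K-K\|_\infty\le\frac32\kappa\lambda$.*

The interval is nonempty once $m\ge(128(2+\beta)\kappa_\Sigma\kappa\gamma)^2\alpha^{-4}d^2\ell$. Since $\beta\le\kappa_\Sigma\|\Theta^\star\|_{L_1}$, only norms from the original proof are involved. The original statement has $\alpha^{-2}$ in the sample size, but the last step of its equation (36) also needs $\alpha^{-4}$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For all $m\ge p\ge10$ there is a model with $n=p$ and $d=2p$ that satisfies Assumptions 1–4 in both conventions, with $T=S$, $\alpha=1$ and $\kappa,\kappa_\Sigma,\beta,\rho,c_X\le C$. With probability at least $1-1/p$, for every $\lambda\ge C\sqrt{\log p/m}$, every solution of (2) satisfies*

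$$\|\tilde K-K\|_\infty\ge c\min\Big\{1,\frac{d\log p}{m}\Big\}.$$

When $m=o(d^2\log p)$, this is of larger order than $\sqrt{\log(pn)/m}$. The exponent in Theorem 2 is therefore sharp for penalties above the noise level, which is the range considered in the original theorem. At $m=p$ the penalized likelihood is inconsistent on this model, while Algorithm 1 has error $O(\sqrt{\log p/p})$.

Appendix B proves the upper bounds and Appendix C the lower bounds.

## 5. Conclusion and discussion

Of the factor $d^4$ in the earlier sample size, $d^2$ comes from the analysis and $d^2$ from the estimator. Solving for one star at a time removes both, and it also allows a weaker incoherence assumption.

Two questions remain. First, Algorithm 1 does not constrain $\hat\Lambda$ to be positive definite. For $T=S$ this follows when $\frac32\kappa\lambda d<1/\kappa_\Sigma$, but probabilistic forecasts from smaller samples may need a further projection. Second, the leading constant in Theorem 1 exceeds that in Theorem 2 by a factor of order $\rho\nu$. We do not know the optimal dependence on these norms when they grow with the dimension.

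# Appendices

## A. Gradient, Hessian, and Moment Identities

Subscripts $y$ and $x$ denote the output and input blocks. For a parameter $K'=[\Lambda';\Theta']$, put $\Sigma'=\Lambda'^{-1}$ and $B'=-\Theta'\Sigma'$. Its second moment matrix is

$$M(K')=J\Sigma'J^T+[B'\;\,I]^TQ[B'\;\,I],$$

and it satisfies $M(K')K'=J$. For symmetric $A$, write $\phi(A)=[A_{yy};2A_{xy}]$. Then

$$\nabla f(K')=[S_{yy};2S_{xy}]-\phi(M(K')).$$

Let $D=K'-K$ and $E=M(K')-M(K)$. The matrix $E$ is symmetric, $E_{xx}=0$, and

$$\nabla f(K+D)-\nabla f(K)=-\phi(E),\qquad M(K)D=-E(K+D). \tag{7}$$

These identities hold with any parameter in place of $K$.

For $D=[U;V]$, the blocks of $G=HD$ are

$$G_x=2Q(BU+V)\Sigma,\qquad G_y=\Sigma U\Sigma+B^TG_x, \tag{8}$$

where $B^TG_x$ is symmetrized if $s=1$. For symmetric $U$, the derivatives of $\Sigma$ and $B$ along $D$ are $-\Sigma U\Sigma$ and $-(BU+V)\Sigma$. Hence (8) with $s=1$ is the derivative of $\nabla f$.

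In both conventions,

$$\langle D,HD\rangle=\operatorname{tr}(U^T\Sigma U\Sigma)+2\operatorname{tr}\big((BU+V)^TQ(BU+V)\Sigma\big). \tag{9}$$

This is nonnegative, and it vanishes exactly when $U=0$ and $XV=0$. Thus Assumption 3 holds with $T=S$ exactly when, for each output, the columns of $X$ adjacent to it are linearly independent. This is the restricted convexity condition of Wytock and Kolter.

## B. Theoretical Analysis

The first lemma contains all the probability needed for the upper bounds. Its treatment of $\hat B$ is the usual slow-rate argument for the lasso (compare Bartlett et al., 2012).

**Lemma 1.** *Under Assumptions 1 and 2, let $m\ge\ell$ and $\mu=3\sigma c_X\sqrt{\ell/m}$. With probability at least $1-\delta$,*

$$\max\{\|\nabla f(K)\|_\infty,\ \|\hat\Sigma-\Sigma\|_\infty,\ \|\hat W-W\|_\infty\}\le\varepsilon .$$

The second is the primal-dual witness argument of Wainwright (2009), in a form that serves both estimators.

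**Lemma 2.** *Let Assumptions 3 and 4 hold. Let $F$ be convex and differentiable on an open convex subset of $\mathcal V$. Let $h$ be $\|\cdot\|_1$ or the penalty in (2). Suppose $\bar D$ minimizes $F+\lambda h$ over $\mathcal V_T$, and*

$$\nabla F(\bar D)=H\Delta+R,\qquad \Delta\in\mathcal V_T,\qquad \|R\|_\infty\le\alpha\lambda/2 .$$

*Then $\|\Delta\|_\infty\le\frac32\kappa\lambda$. Furthermore, $\bar D$ is a minimizer over $\mathcal V$, and every minimizer over $\mathcal V$ lies in $\mathcal V_T$.*

The third is used only for Theorem 2. It bounds the Taylor remainder with a single induced norm of $D$, which saves a factor of $d$ over the earlier bound.

**Lemma 3.** *Let $s=1$ and $D\in\mathcal V$, and suppose $q=(2+\beta)\kappa_\Sigma\|D\|_{L_1}\le\frac12$. Then the top block of $K+D$ is positive definite, and $R(D)=\nabla f(K+D)-\nabla f(K)-HD$ satisfies*

$$\|R(D)\|_\infty\le2q\|HD\|_\infty .$$

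*Proof of Theorem 1.* Work on the event of Lemma 1. We have $\varepsilon\le\gamma\le\nu$. Both $\|\Sigma\|_\infty$ and $\|W\|_\infty$ are at most $\sigma^2+2c_X^2(1+\beta^2)\le\nu$. Also $\rho\nu\ge(WK)_{jj}=1$.

Every product $\hat W_{ab}\hat\Sigma_{ij}$ is within $\varepsilon(2\nu+\varepsilon)$ of $W_{ab}\Sigma_{ij}$, and $P$ does not increase $\|\cdot\|_\infty$. Together with (5), this gives

$$\|(\hat H-H)D\|_\infty\le3\nu\varepsilon\|D\|_1,\qquad \|\hat G^{(j)}-HD^{(j)}\|_\infty\le2\varepsilon. \tag{10}$$

Fix $j$. Write $F$ for the smooth part of the objective in Step 3, and $\mathcal L=F+\lambda\|\cdot\|_1$. By (10), whenever $\|D\|_1\le6\rho$,

$$\|\nabla F(D)-H(D-D^{(j)})\|_\infty\le18\rho\nu\varepsilon+2\varepsilon\le20\rho\nu\varepsilon\le\alpha\lambda/2. \tag{11}$$

As in Cai et al. (2011), we now compare the $\ell_1$ norm of the solution with that of the target. Since $\|D^{(j)}\|_1\le2\rho$, inequality (11) gives $\|\nabla F(D^{(j)})\|_\infty\le\lambda/2$. By convexity, for all $D\in\mathcal V$,

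$$\begin{aligned}\mathcal L(D)-\mathcal L(D^{(j)})&\ge-\tfrac\lambda2\|D-D^{(j)}\|_1+\lambda\|D\|_1-\lambda\|D^{(j)}\|_1\\&\ge\tfrac\lambda2\big(\|D\|_1-3\|D^{(j)}\|_1\big).\end{aligned}$$

So $\mathcal L$ is coercive and attains its minimum on $\mathcal V_T$. Because $D^{(j)}\in\mathcal V_T$, every such minimizer $\bar D$ has $\|\bar D\|_1\le6\rho$. By (11), Lemma 2 applies to each of them with $\Delta=\bar D-D^{(j)}$. Hence the minimizers over $\mathcal V$ are exactly those over $\mathcal V_T$, and all are within $\frac32\kappa\lambda$ of $D^{(j)}$ elementwise.

Step 4 preserves this error bound and the containment in $T$, since $\Lambda^\star$ and the top block of $T$ are symmetric. This proves claims 1 and 2. Claim 3 follows from claim 2.

Finally let $s=0$. The matrix $H_{TT}$ is symmetric, so $\|H_{TT}^{-1}\|_{L_1}=\|H_{TT}^{-1}\|_{L_\infty}\le\kappa$. Restricting (5) to $T$ gives

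$$\|K_j\|_1=\|D^{(j)}\|_1\le\kappa\|J\Pi_j\Sigma\|_1\le\kappa\kappa_\Sigma .$$

The other bounds in (6) follow from $\beta\le\rho\kappa_\Sigma$ and $\Sigma_{jj}\le\kappa_\Sigma$. ∎

*Proof of Corollary 1.* Let $T$ consist of the whole top block and the rows $A$ of the bottom block. Take $D=[U;V]\in\mathcal V_T$, and put $G=HD$ and $g=\|G_T\|_\infty$.

The rows of $B$ and of $BU+V$ outside $A$ vanish. By (8), $(G_x)_{\bar A}=Q_{\bar AA}Q_{AA}^{-1}(G_x)_A$, where subscripts select rows. This gives Assumption 4.

Also by (8), $\|\Sigma U\Sigma\|_\infty\le(1+\beta)g$, so $\|U\|_\infty\le\rho^2(1+\beta)g$. The identity $V_A=\frac12Q_{AA}^{-1}(G_x)_A\Lambda^\star-B_AU$ then gives Assumption 3 with the stated $\kappa$. ∎

*Proof of Theorem 2.* We use a fixed point argument, following Ravikumar et al. (2011). Work on the event of Lemma 1, and let

$$\mathcal B=\{D\in\mathcal V_S:\|(HD)_S\|_\infty\le2\lambda\}.$$

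This set is convex and compact. For $D\in\mathcal B$, Assumptions 3 and 4 give $\|D\|_{L_1}\le2d\kappa\lambda$ and $\|HD\|_\infty\le2\lambda$. Lemma 3 therefore applies with $q\le\alpha/16$, and

$$\|\nabla f(K)+R(D)\|_\infty\le\varepsilon+\alpha\lambda/4\le\alpha\lambda/2. \tag{12}$$

Let $h$ be the penalty in (2). Define $\Phi(D)$ as the minimizer over $D'\in\mathcal V_S$ of

$$\tfrac12\langle D',HD'\rangle+\langle\nabla f(K)+R(D),D'\rangle+\lambda h(K+D').$$

Since $H$ is positive definite on $\mathcal V_S$, the map $\Phi$ is well defined and continuous. Optimality and (12) give $\|(H\Phi(D))_S\|_\infty\le\frac32\lambda$, so $\Phi$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $D$.

The optimality condition at this fixed point says that $K+D$ minimizes (2) over $\mathcal V_S$. Lemma 2 with $\Delta=D$, together with (12), gives the support and error claims.

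For uniqueness, note that the null space of (9) does not depend on the parameter at which the Hessian is taken. Hence $f$ is strictly convex on its domain within $\mathcal V_S$. ∎

### B.1. Proofs of Lemmas

*Proof of Lemma 1.* Each entry of $X^TZ/m$ is a centered Gaussian with variance at most $\sigma^2c_X^2/m$. Hence $\|X^TZ/m\|_\infty\le\mu/2$, except with probability $2npe^{-\ell}$.

Lemma 1 of Laurent and Massart (2000) gives

$$\Pr\big(|\chi_m^2/m-1|>2\sqrt{\ell/m}+2\ell/m\big)\le2e^{-\ell}.$$

Apply this to both terms of $4Z_i^TZ_j=\|Z_i+Z_j\|_2^2-\|Z_i-Z_j\|_2^2$. The coordinate variances of the two vectors sum to at most $4\sigma^2$. Since $m\ge\ell$, we get

$$\|Z^TZ/m-\Sigma\|_\infty\le\zeta:=4\sigma^2\sqrt{\ell/m},$$

except with probability $4p^2e^{-\ell}$. The two failure probabilities total at most $\delta$. We assume both bounds from now on, and note that $\varepsilon=\zeta+(18\beta+3)\mu$.

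The blocks of $\nabla f(K)$ are $Z^TZ/m-\Sigma+(B^TX^TZ+Z^TXB)/m$ and $2X^TZ/m$. Their entries are bounded by $\zeta+\beta\mu$ and $\mu$ respectively.

Let $\Gamma=\hat B-B$ and $\hat Z=Y-X\hat B$. Comparing the lasso objective at $\hat B_j$ and $B_j$ gives $\|\hat B_j\|_1\le\frac12\|\Gamma_j\|_1+\|B_j\|_1$. Hence $\|\hat B\|_{L_1}\le3\beta$ and $\|\Gamma\|_{L_1}\le4\beta$. Optimality gives $\|X^T\hat Z/m\|_\infty\le\mu$, and so $\|Q\Gamma\|_\infty\le\frac32\mu$. Now

$$\hat\Sigma-Z^TZ/m=-(\Gamma^TX^T\hat Z+Z^TX\Gamma)/m,$$

$$\hat B^TQ\hat B-B^TQB=\hat B^TQ\Gamma+\Gamma^TQB .$$

Both right-hand sides have entries at most $6\beta\mu$ in magnitude. Therefore $\|\hat\Sigma-\Sigma\|_\infty\le\zeta+6\beta\mu$ and $\|\hat W-W\|_\infty\le\max\{\zeta+18\beta\mu,\,3\mu\}$. ∎

*Proof of Lemma 2.* Let $g=\nabla F(\bar D)\in\mathcal V$. Restricted optimality says that $-g_T/\lambda$ is a subgradient at $\bar D$ of $h$ restricted to $\mathcal V_T$. In particular $\|g_T\|_\infty\le\lambda$, so $\|(H\Delta)_T\|_\infty\le(1+\alpha/2)\lambda$. Assumption 3 gives the bound on $\Delta$, and Assumption 4 gives

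$$\|g_{\bar T}\|_\infty\le(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2=(1-\alpha^2/2)\lambda .$$

For any $D$ in the domain of $F$, we have $h(D)=h(D_T)+\|D_{\bar T}\|_1$. Convexity of $F$ and the subgradient inequality then yield

$$(F+\lambda h)(D)-(F+\lambda h)(\bar D)\ge\langle g_{\bar T},D_{\bar T}\rangle+\lambda\|D_{\bar T}\|_1\ge\tfrac12\alpha^2\lambda\|D_{\bar T}\|_1 .$$

The remaining claims follow. ∎

*Proof of Lemma 3.* The top block of $D$ is symmetric, so its spectral norm is at most $\|D\|_{L_1}<1/\kappa_\Sigma\le\lambda_{\min}(\Lambda^\star)$. This proves positive definiteness.

Let $E$ be as in (7), and let $\dot E$ be the derivative of $M(K+tD)$ at $t=0$. Differentiating (7) gives $HD=-\phi(\dot E)$ and $M(K)D=-\dot EK$. Hence $A=E-\dot E$ satisfies

$$R(D)=-\phi(A),\qquad AK=-ED .$$

Since $A$ is symmetric and $A_{xx}=0$, the second equation can be solved blockwise:

$$A_{xy}=-(ED)_x\Sigma,\qquad A_{yy}=-(ED)_y\Sigma+A_{xy}^TB .$$

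It follows that $\|R(D)\|_\infty\le(2+\beta)\kappa_\Sigma\|ED\|_\infty\le q\|E\|_\infty$. On the other hand,

$$\|E\|_\infty\le\|\phi(E)\|_\infty\le\|HD\|_\infty+\|R(D)\|_\infty .$$

Combining these and using $q\le\frac12$ proves the lemma. ∎

## C. Lower Bounds

*Proof of Proposition 1.* Let $t=\sqrt{\log(pn)/(2m)}\le1$. Consider the $pn$ models with $\Lambda^\star=I$ and $\Theta^\star=te_ke_j^T$.

A matrix in $\mathcal V_S$ has the form $D=[U;ve_ke_j^T]$ with $U$ diagonal. With $w=v-tU_{jj}$, equation (8) gives, in both conventions,

$$HD=[\,U-2tw\Pi_j;\ 2wQe_ke_j^T\,].$$

Let $g=\|(HD)_S\|_\infty$. Then $|w|\le g/2$, $\|U\|_\infty\le2g$ and $|v|\le3g$. The entries of $HD$ outside $S$ are at most $g/2$ in magnitude. So the assumptions hold with the stated constants.

Each model has Kullback–Leibler divergence $mt^2/2=\frac14\log(pn)$ from the model with $\Theta^\star=0$. By Fano's inequality, any rule for identifying $(k,j)$ has average error probability at least $1-\frac14-\log2/\log(pn)\ge\frac12$. An estimate with elementwise error below $t/2$ identifies $(k,j)$. ∎

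*Proof of Theorem 3.* In the model below, one output is a strong proxy for a factor shared by all inputs. The penalty then gives that output many edges of size about $\lambda$, and their combined effect biases one diagonal entry.

Let $\tau\in(0,\frac12)$ be a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute and independent of $\tau$.

**The model.** Choose $X$ with $Q=I+\mathbf 1\mathbf 1^T$, which is possible since $m\ge p=n$. Then $Q^{-1}=I-\mathbf 1\mathbf 1^T/(p+1)$, so $\|Q^{-1}\|_{L_\infty}\le2$. Set

$$B^0=\operatorname{diag}(8,\tau,\dots,\tau),\qquad K^0=[I;-B^0],\qquad M=M(K^0).$$

We have $\|M\|_\infty=O(1)$. We also have $\|M^{-1}\|_{L_\infty}=O(1)$, because

$$M^{-1}=\begin{bmatrix}I&-B^0\\-B^0&Q^{-1}+(B^0)^2\end{bmatrix}.$$

Solving (8) at $K^0$ gives $\|U\|_\infty\le9\|G\|_\infty$ and $\|V\|_\infty\le73\|G\|_\infty$ in both conventions.

The true parameter $K$ is obtained by adding a small $\theta>0$ to every entry of $K^0$. Its support is full, so $d=2p$ and Assumption 4 holds vacuously with $\alpha=1$. By continuity, we can choose $\theta$, depending on $p$ and $m$, so that all model constants are $O(1)$ and $\|\phi(M(K)-M)\|_\infty\le\sqrt{\log p/m}$. We also take $\theta$ below half of the lower bound proved next. It then suffices to bound $D=\tilde K-K^0$ from below.

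Apply Lemma 1 with $\delta=1/p$, noting that $m\ge p\ge\log(8p^3)$. If $C$ is large enough in terms of $\tau$, then with probability at least $1-1/p$ we have $\|\nabla f(K^0)\|_\infty\le\tau\lambda$ for all $\lambda$ in the stated range. We work on this event.

Let $E=M(\tilde K)-M$. By optimality and (7), there is a subgradient $\mathcal Z$ of the penalty at $\tilde K$ such that

$$\|\phi(E)-\lambda\mathcal Z\|_\infty\le\tau\lambda,\qquad MD=-E(K^0+D). \tag{13}$$

In particular $\|E\|_\infty\le2\lambda$.

Let $S_0$ be the support of $K^0$, which has two entries per column. Comparing the objective at $\tilde K$ and $K^0$, and using convexity, gives $(1-\tau)\|D_{\bar S_0}\|_1\le(1+\tau)\|D_{S_0}\|_1$. Hence

$$\|D\|_1\le4\|D_{S_0}\|_1\le8\sum_l\|D_l\|_\infty. \tag{14}$$

**Large penalties.** Suppose $\lambda>\tau^2$ and $r=\|D\|_\infty<\tau$. By (14), some $l\ge2$ has $\|D_l\|_1\le16r$. Since $\tilde\Theta_{ll}\ne0$, the first part of (13) gives $|(E_{xy})_{ll}|\ge\lambda/4$. Entry $(l,l)$ of the bottom block of the second part then gives

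$$\lambda/4\le O(r)+32\lambda r .$$

Thus for every $\lambda>\tau^2$, the error $\|D\|_\infty$ is at least a positive constant. From now on assume $\lambda\le\tau^2$.

**Most columns have small error.** By (13), $\|D_l\|_\infty=O(\lambda)(1+\|D_l\|_1)$. Substituting this in (14) gives $\|D\|_1=O(p\lambda)$ when $\tau$ is small. So there is a set $L\subseteq\{2,\dots,p\}$ with $|L|\ge p/2$ such that $\|D_l\|_1=O(\lambda)$ for all $l\in L$.

**Each of these columns is joined to output 1.** Fix $l\in L$ and write $D_l=[u;v]$. Put $\xi=|u_1|+\tau\lambda$, and let $z$ be the bottom block of $\mathcal Z_l$. For small $\tau$ we have $\tilde\Theta_{ll}=-\tau+O(\tau^2)<0$, so $z_l=-1$. For $k\ne l$ we have $z_kv_k=|v_k|$.

Since $\|K^0_l+D_l-Je_l\|_1=O(\tau)$, equation (13) gives, elementwise,

$$(MD_l)_x=-\lambda z/2+O(\tau\lambda),\qquad \|(MD_l)_y\|_\infty\le\lambda+O(\tau\lambda). \tag{15}$$

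The definition of $M$ gives

$$(MD_l)_x=Q(B^0u+v)=Qv+O(\xi),\qquad (MD_l)_y=u+B^0(MD_l)_x. \tag{16}$$

Put $t=\mathbf 1^Tv$. By (15) and (16), there is $\eta=O(\xi)$ such that

$$|v_k+t+\lambda z_k/2|\le\eta\qquad\text{for all }k .$$

We claim that $\lambda=O(\xi)$. This is clear if $\eta>\lambda/20$, so suppose $\eta\le\lambda/20$. For $k\ne l$, a positive $v_k$ forces $t<-\lambda/2+\eta$, and a negative $v_k$ forces $t>\lambda/2-\eta$. So the two signs cannot both occur among these coordinates.

If a positive coordinate occurs, then $t\ge v_l\ge\lambda/2-\eta-t$. This makes $t$ positive, a contradiction. If a negative coordinate occurs, then $t\le v_l\le\lambda/2+\eta-t$. This gives $t\le\lambda/4+\eta/2$, again a contradiction.

Hence $v=te_l$ and $t=\lambda/4+O(\xi)$. By (16), the first coordinate of $(MD_l)_x$ is $\lambda/4+O(\xi)$, and the first coordinate of $(MD_l)_y$ is $2\lambda+O(\xi)$. Comparison with (15) proves the claim.

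For small $\tau$, the claim yields an absolute constant $c_0>0$ such that

$$|\tilde\Lambda_{1l}|=|u_1|\ge c_0\lambda\qquad\text{for all }l\in L. \tag{17}$$

**These edges bias the diagonal.** From $M(\tilde K)\tilde K=MK^0=J$ we obtain

$$D_1^TM(\tilde K)D_1=\tilde\Lambda_{11}-1+(K_1^0)^TEK^0_1=\tilde\Lambda_{11}-1+O(\lambda).$$

Let $w$ be the top block of $D_1$. Let $a_l=\operatorname{sign}(\tilde\Lambda_{l1})$ for $l\in L$, and $a_l=0$ otherwise. For small $\tau$,

$$a^T\tilde\Lambda a\le\sum_{l\in L}\|\tilde\Lambda_l\|_1\le2|L| .$$

Since $M(\tilde K)\succeq J\tilde\Lambda^{-1}J^T$, the Cauchy–Schwarz inequality and (17) give

$$D_1^TM(\tilde K)D_1\ge w^T\tilde\Lambda^{-1}w\ge\frac{(a^Tw)^2}{a^T\tilde\Lambda a}\ge\frac{c_0^2p\lambda^2}{4}.$$

Therefore $c_0^2p\lambda^2/4\le\|D\|_\infty+O(\lambda)$. By (17), $\lambda=O(\|D\|_\infty)$, so $\|D\|_\infty$ is at least a constant multiple of $p\lambda^2$. Since $d=2p$ and $\lambda^2\ge C^2\log p/m$, the theorem follows. ∎
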